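# Memory versus Samples in Non-Convex Compositional Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedi, Koppel, Rajawat and Sanyal bounded by $O(\delta^{-2})$ the number of samples that a finite-memory kernel method needs to bring the squared gradient of a non-convex compositional objective below $\delta$. We determine how far this rate can be improved with a given amount of memory. We consider the Gaussian kernel on $[0,1]^p$, bounded Lipschitz inner functions of arbitrary constant output dimension, and objectives that are smooth on the ball of radius $1/\delta$. The outer function is a deterministic, Lipschitz and smooth black box that may be called polynomially often. With $\delta^{-\sigma}$ bits of memory, $0<\sigma<1$, the optimal worst-case exponent of $1/\delta$ in the number of sample reads is exactly
$$2-\frac{\sigma}{p+1}.$$
A one-pass algorithm attains it, and rereading samples in any data-independent order does not help. For $\sigma>1$ and samples of $O(\log(1/\delta))$ bits, the exponent jumps to $1$. If the inner derivatives are also Lipschitz, the algorithm attains the exponent $3/2-\sigma/(p+1)$ for $0<\sigma<1$, which improves on variance reduction. This too is optimal when $\sigma<(p+1)/4$.

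## I. Introduction

A compositional stochastic program minimizes a nonlinear function of an expectation, as happens when a risk measure is added to a supervised loss [2]. Bedi et al. [1] study such programs over a reproducing kernel Hilbert space (RKHS), where the iterate must be compressed to fit in memory. For non-convex objectives $R$, their Theorem 3 reaches $\|\nabla R(f)\|^2\le\delta$ with $O(\delta^{-2})$ samples and $O(\delta^{-p})$ kernel atoms, where $p$ is the input dimension. They present this as a tradeoff between complexity and convergence. We ask what the best such tradeoff is.

For vector-valued variables, the rate $\delta^{-2}$ appears in [3]. Variance reduction gives $\delta^{-3/2}$ when the sample functions are smooth [4], [5]. Arjevani et al. [6] prove that both exponents are optimal for stochastic gradient oracles. Their instances have dimension polynomial in $1/\delta$, and the algorithm sees only local information. A kernel learner knows the whole loss of each sample, and that loss depends on the single value $f(\mathbf x)$, so these lower bounds do not apply to it.

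Memory lower bounds are known for parity learning [7], linear regression [8], and convex optimization and feasibility [9]–[11], where memory is measured against a growing dimension. In one-pass nonparametric estimation, [12] finds the memory needed for a given accuracy. Here the kernel and the dimension are fixed, and the question is how many samples additional memory saves. Our contributions are to:

- give a one-pass algorithm that, with $s=\delta^{-\sigma}$ bits and $0<\sigma<1$, divides both $\delta^{-2}$ and $\delta^{-3/2}$ by nearly $s^{1/(p+1)}$ (Theorem 1);
- prove that this gain is optimal, for all $\sigma<1$ in the first case and for $\sigma<\min\{1,(p+1)/4\}$ in the second (Theorem 2);
- complete the picture, for samples of logarithmic length, with the simple observation that the exponent is $1$ when $\sigma>1$ (Theorem 3).

All three results concern the Gaussian kernel, bounded Lipschitz inner functions, a smooth deterministic outer function, and objectives smooth on the ball of radius $1/\delta$. Theorem 2 treats the outer function as a black box, uses a large constant inner dimension, and requires a data-independent reading order.

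Several tools are borrowed. The algorithm combines grid interpolation, as in [13], with multilevel Monte Carlo [14]. The hard instance hides a descent path, in the tradition of [15]–[17]. Noiseless lower bounds of order nearly $1/\delta$ in fixed dimension are already known [18], [19], and we claim no novelty for that feature. We build our own path because it must force a sequence of statistical estimates at unpredictable locations. The division of time into segments follows Borodin and Cook [20].

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\epsilon=\sqrt\delta$. Norms are Euclidean or Hilbert norms. A function $f$ is *$\delta$-stationary* if $\|\nabla R(f)\|\le\epsilon$. We fix a smooth function $\mathrm{cl}:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and has $|\mathrm{cl}'|,|\mathrm{cl}''|\le1$. Implicit constants may depend on every parameter that is fixed as $\delta\to0$.

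## II. Compositional Programming in RKHS with Bounded Memory

Let $\mathcal H$ be the RKHS of a Gaussian kernel $\kappa$ of fixed bandwidth on $[0,1]^p$, $p\ge1$, with $\kappa(\mathbf x,\mathbf x)=1$. A sample $\xi$ specifies an input $\mathbf x_\xi$ and a function $h_\xi:\mathbb R\to\mathbb R^m$. The objective is
$$R(f)=\ell(\mathbf H(f))+\frac\lambda2\|f\|^2,\qquad \mathbf H(f)=\mathbb E\,h_\xi(f(\mathbf x_\xi)),\qquad\lambda\in[0,1].\tag{1}$$

**Example 1 (Risk-sensitive learning).** For a bounded Lipschitz loss $l$, take $h_\xi=(l,l^2,l^3,l^4)$. The mean of $l$ plus any combination of its central moments up to order four is a polynomial in $\mathbf H$. Risks of the kind used in the experiments of [1] thus have the form (1).

An *$(s,T,Q)$-algorithm* knows $\delta$, $\lambda$ and the map $\xi\mapsto(\mathbf x_\xi,h_\xi)$. It knows neither $\ell$ nor the law of the i.i.d. samples $\xi_1,\xi_2,\dots$

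- At step $t\in[T]$ it reads $\xi_{i_t}$. The schedule $(i_t)$ may repeat indices, but is independent of the data and of $\ell$.
- Within a step it may compute without limit and call the oracle $\mathbf v\mapsto(\ell(\mathbf v),\nabla\ell(\mathbf v))$. It makes at most $Q$ calls in total.
- It carries only $s$ bits from one step to the next. The step counter and a read-only random string are free.
- In the last step it outputs some $f\in\mathcal H$.

We use three standard facts.

**(F1)** The map $\mathbf x\mapsto\kappa(\mathbf x,\cdot)\in\mathcal H$ is $C^\infty$, so $\|\partial^\alpha g\|_\infty\le C_\alpha\|g\|$. Hence, for every $\gamma>0$, the unit ball has sup-norm $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-\gamma})$ [21].

**(F2)** The functionals $g\mapsto\partial^\alpha g(\mathbf x)$ are linearly independent, because $\mathcal H$ contains every polynomial times $\kappa(\mathbf 0,\cdot)$.

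**(F3)** Independent centered Hilbert-space vectors with $\|X_i\|\le c_i$ satisfy $\Pr(\|\sum X_i\|\ge t)\le2\exp(-t^2/(2\sum c_i^2))$ [22].

## III. Algorithm Development

A sample constrains $f$ only through the pair $(\mathbf x,f(\mathbf x))\in\mathbb R^{p+1}$. We therefore summarize a batch by a $(p+1)$-dimensional table. A table with about $B^{p+1}$ entries stays valid while the iterate moves across $B$ cells, and this is the source of the exponent $1/(p+1)$.

### A. Smoothing at Several Scales

Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and put
$$h^w_\xi(a)=\int h_\xi\big(a+wu\,\kappa(\mathbf 0,\mathbf x_\xi)\big)\varphi(u)\,du,\qquad w_j=2^j\epsilon/100 .$$
Set $j^*=\lfloor\log_2(1/w_0)\rfloor$ if the derivatives $h'_\xi$ are assumed 1-Lipschitz, and $j^*=0$ otherwise. For $j<j^*$ let $h^{(j)}=h^{w_j}-h^{w_{j+1}}$ and $v_j=w_j$. Let $h^{(j^*)}=h^{w_{j^*}}$ and $v_{j^*}=1$. The pieces $h^{(j)}$ sum to $h^{w_0}$.

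### B. Tables for Complexity Control

The parameters are $B\ge1$ and $M=\delta^{-\gamma_0}$. Divide $[0,1]^p$ into $\lceil BM\rceil^p$ equal cubes. Let $\mathbf d_i$ and $A_i$ be the nodes and basis functions of piecewise Lagrange interpolation of degree $\lceil1/\gamma_0\rceil$ in each variable. For level $j$, define $a_l$ and $\Lambda_l$ in the same way on $[-Bw_j,Bw_j]$, with $\lceil BM\rceil$ cells.

A level-$j$ table with center $\bar f$ uses $n_j=\lceil Mv_j^2/\delta\rceil$ fresh samples. It stores $\bar f$, the averages
$$\mathbf Y_{il}=\frac1{n_j}\sum_\xi A_i(\mathbf x_\xi)\,h^{(j)}_\xi\big(\bar f(\mathbf x_\xi)+a_l\big),$$
and the averages $\mathbf Y'_{il}$ formed from the derivative of $h^{(j)}_\xi$. For $\Delta=f-\bar f$ with $\|\Delta\|\le Bw_j$, it returns
$$\hat{\mathbf H}_j=\sum_{i,l}\Lambda_l(\Delta(\mathbf d_i))\mathbf Y_{il},\qquad
\hat{\mathbf G}_j=\sum_{i,l}\Lambda_l(\Delta(\mathbf d_i))\,\mathbf Y'_{il}\otimes\kappa(\mathbf d_i,\cdot).\tag{2}$$

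> **Algorithm 1 (Tabulated descent).** Start from $f=0$ and repeat at most $\lceil41/\delta\rceil$ times:
>
> 1. For each level $j\le j^*$ that has no table, or whose center is farther than $Bw_j$ from $f$, build a new table centered at $f$.
> 2. Compute $\hat g=(\sum_j\hat{\mathbf G}_j)^\top\nabla\ell(\sum_j\hat{\mathbf H}_j)+\lambda f$.
> 3. If $\|\hat g\|\le3\epsilon/4$, return $f$. Otherwise set $f\leftarrow f-(\epsilon/4)\hat g/\|\hat g\|$.

Every iterate is a kernel expansion over the fixed dictionary $\{\mathbf d_i\}$.

## IV. Convergence Analysis and Lower Bounds

**Assumption 1.** Each $h_\xi$ is $C^1$, with $\|h_\xi\|\le1$ and $\|h_\xi'\|\le1$.

**Assumption 2.** Both $\ell$ and $\nabla\ell$ are 1-Lipschitz.

**Assumption 3.** $\nabla R$ is 1-Lipschitz on $\{\|f\|\le1/\delta\}$.

**Assumption 4 (optional).** Each $h'_\xi$ is 1-Lipschitz.

Assumptions 1 and 2 imply Assumptions 1–5 of [1]. The analysis in [1] also takes $R$ to be smooth and the iterates to be bounded, and Assumption 3 plays that role here. We call Assumptions 1–3 *the case $\tau=2$* and Assumptions 1–4 *the case $\tau=3/2$*.

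**Theorem 1.** *Fix $p$, $m$, $\sigma\in(0,1)$ and $\gamma>0$. In either case, for all small $\delta$, Algorithm 1 with suitable $B$ and $M$ returns a $\delta$-stationary function with probability at least $1-\delta$. It uses at most $\delta^{-\sigma}$ bits, $\delta^{-\sigma p/(p+1)}$ atoms and $O(1/\delta)$ calls. It makes one pass over at most*
$$\delta^{-\tau+\sigma/(p+1)-\gamma}\quad\text{samples.}$$

**Theorem 2.** *Fix $p$, $\sigma\in(0,1)$, $\gamma>0$ and an integer $n\ge1$. In the case $\tau=3/2$, suppose also that $\sigma<(p+1)/4$. There is a constant $m$ such that the following holds for all small $\delta$. For every $(\delta^{-\sigma},T,\delta^{-n})$-algorithm with*
$$T\le\delta^{-\tau+\sigma/(p+1)+\gamma},$$
*there is an instance of case $\tau$ on which the output is $\delta$-stationary with probability at most $1/10$. In this instance $\xi$ takes at most $1/\delta$ values.*

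**Theorem 3.** *Fix $p,m,n$, $\sigma>1$ and $\gamma>0$, and let $\xi$ take at most $\delta^{-n}$ values. In either case, for all small $\delta$, a $(\delta^{-\sigma},\delta^{-1-\gamma},O(1/\delta))$-algorithm succeeds with probability at least $1-\delta$. With any amount of memory, success probability $2/3$ requires $\Omega(1/\delta)$ samples in the worst case.*

Theorems 1 and 3 are proved in Appendix A, and Theorem 2 in Section V.

**Table I.** Exponents of $1/\delta$ in the number of sample reads.

| Result | Lipschitz $h_\xi$ | Lipschitz $h_\xi$ and $h'_\xi$ |
|---|---|---|
| Earlier online rates | $2$ [1] | $3/2$ [4], [5] |
| Upper bound, $0<\sigma<1$ | $2-\frac\sigma{p+1}$ | $\frac32-\frac\sigma{p+1}$ |
| Lower bound, $0<\sigma<1$ | $2-\frac\sigma{p+1}$ | $\frac32-\frac\sigma{p+1}$ if $\sigma<\frac{p+1}4$ |
| $\sigma>1$, short samples | $1$ | $1$ |

In the first column the exponent falls linearly to $2-1/(p+1)$ and then drops to $1$. As $p$ grows, the rate of [1] becomes nearly optimal for every $\sigma<1$.

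## V. The Hard Instance

The law of the samples encodes a table too large for the memory. The outer function makes the algorithm look up entries of this table one at a time, and it reveals each address only after the previous lookup is complete.

Let $J$ be an integer. Put $E=J+54$ if $\tau=2$, and $E=2J+54$ if $\tau=3/2$. Let $\beta=\lceil(\sigma E+2)/(p+1)\rceil$ and $k=(n+4)E$. The hypotheses on $\sigma$ allow us to fix $J$ so large that
$$1\le\beta\le\frac J2,\qquad(p+1)\beta\le E-9,\qquad\frac{J-\beta+E-6}E>\tau-\frac\sigma{p+1}-\gamma .\tag{3}$$
For an integer $K$, set $\eta=1/(K\log K)$. Let $L=1$ if $\tau=2$, and $L=\eta^{-J/2}$ if $\tau=3/2$. Put
$$B=K^\beta,\qquad D=B^{p+1},\qquad w=L\eta^{J/2}\le1,\qquad\bar\epsilon=K^{-27}\eta^{J/2}/L .$$
Take the largest $K$ with $\bar\epsilon\ge\epsilon$. Then $K^E\le\bar\epsilon^{-2}\le1/\delta=K^{E+o(1)}$.

### A. A Nested Function

Consider the tree of words over $[K]$ of length at most $J$. Words of length $J$ are *leaves*, and words of length $J-\beta$ are *stations*. Draw the following independently and uniformly:

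- a table entry $\mathbf b(c)\in\{-K,\dots,K\}^k$ for each address $c=(c_0,\dots,c_p)\in[B]^{p+1}$;
- a password $\mathbf a_v\in[K]^k$ for each node $v$ other than the root;
- an address $c(v)$ for each station $v$.

For $0\le j<J$, the variables of *depth* $j$ are a clock $t_j\in\mathbb R$ and two registers $\mathbf z_j^0,\mathbf z_j^1\in\mathbb R^k$. The variables of depth $J$ are $\mathbf y=(y_{l,i})$, with $l\in[k]$ and $0\le i\le p$. Together they form a vector $\mathbf u$ of constant dimension, whose coordinate $u_e$ has depth $j(e)$.

For an address $c$, let $\mathbf y^c$ have entries $y^c_{l,0}=c_0$ and $y^c_{l,i}=Kc_i$ for $i\ge1$. Put $\mathbf r_c(\mathbf y)=K^6(y_{l,0}-c_0)_{l\in[k]}$.

Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varrho(\mathbf v)=S(32\|\mathbf v\|^2-1)$. This function vanishes near $0$ and equals $1$ when $\|\mathbf v\|\ge1/4$. Its gradient is a nonnegative multiple of $\mathbf v$. With $S_{[a,b]}(t)=S(t-a+1)S(b+1-t)$, define for $i\in[K]$
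$$\chi_i=S_{[8i+1,8i+5]},\quad\mu_i=S_{[8i+2,8i+4]},\quad\psi_i=S_{[8i+3,8i+14]},\quad\nu_i=S_{[8i+4,8i+15]},$$
except that the intervals of $\psi_K$ and $\nu_K$ extend to $+\infty$.

For a leaf $v$ below a station with address $c$, let $F_v=\varrho(\mathbf r_c(\mathbf y)-\mathbf b(c))$.

For a node $v$ of depth $j<J$, write $t=t_j$, $\bar t=t/(100K)$ and $\boldsymbol\Delta_i=\mathbf z_j^{\,i\bmod2}-\mathbf a_{vi}$. Define gates $g_1=1$ and $g_i=1-S(16\|\boldsymbol\Delta_{i-1}\|^2-1)$ for $i\ge2$. Set
$$P=\sum_{i=1}^K\Big[\psi_i(t)\varrho(\boldsymbol\Delta_i)+K^{-5}\big(\mu_i(t)S(2-4F_{vi})+\nu_i(t)\big)\|\boldsymbol\Delta_i\|^2\Big],$$
$$q=(1-P)_+,\qquad F_v=1+\bar t-2\bar t\,q^3+\eta\sum_{i=1}^K\chi_i(t)\,g_i\,F_{vi}.\tag{4}$$
If $v$ is a station, add to $F_v$ the term
$$K^{-3}\eta^\beta\sqrt{1+\|\mathbf y-\mathbf y^{c(v)}\|^2}.\tag{5}$$
Let $F$ be the function at the root. A point *hits* the node $vi$ if $\|\boldsymbol\Delta_i\|<1/2$.

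Informally, descent advances the clock while the required passwords are in the registers, and moves it back otherwise. We call the quadratic terms of $P$ *hints*. Hint $i$ discloses $\mathbf a_{vi}$ once $F_{vi}$ has been made small.

Let $\mathcal B$ be the centered box with half-width $b_e=100K$ in clock and register coordinates, and $b_e=100KB$ in the coordinates of $\mathbf y$. Put $\pi(\mathbf u)_e=2b_e\,\mathrm{cl}(u_e/(2b_e))$. Rescale by $U_e=\eta^{j(e)/2}u_e$, and let $\tilde{\mathcal B}$ be the rescaled box. It has radius $O(K)$ because $\beta\le J/2$. Define
$$W(\mathbf U)=F(\pi(\mathbf u))+\frac{K^7}2\big(\operatorname{dist}(\mathbf U,\tilde{\mathcal B})^2-\|\mathbf U\|^2\big).$$

### B. Embedding in the Gaussian RKHS

Fix distinct interior points $\mathbf x_1,\dots,\mathbf x_k$. The *jets* of a function are its Taylor polynomials of degree $4E$ at these points. There are a constant $\vartheta>0$ and orthonormal functions $\phi_e$, one for each coordinate of $\mathbf u$, with these properties:

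- each $\phi_e$ is a finite combination of kernel atoms;
- the functions for clocks and registers have zero jets;
- at $\mathbf x_l$, the jet of $\phi_{l,0}$ is $\vartheta$ and that of $\phi_{l,i}$ is $\vartheta(\mathbf x-\mathbf x_l)_i$, while their other jets vanish.

Indeed, by (F2) and the density of finite combinations, there are combinations $\tilde\phi_e$ having these jets with $\vartheta=1$. Let $\Gamma$ be their Gram matrix, and choose $\vartheta$ with $\vartheta^2\Gamma\preceq I$. Take orthonormal combinations $\zeta_e$ with zero jets that are orthogonal to every $\tilde\phi_e$. This imposes only finitely many linear conditions. Then $\phi_e=\vartheta\tilde\phi_e+\sum_{e'}[(I-\vartheta^2\Gamma)^{1/2}]_{ee'}\zeta_{e'}$ works.

Write $\phi_e=\sum_{i<m}\mathbf A_{ei}\kappa(\mathbf x_i',\cdot)$. This defines $m$, which does not depend on $K$. To $f\in\mathcal H$ we associate $U_e=\langle f,\phi_e\rangle/L$, and hence a point $\mathbf u(f)$.

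Let $\mathrm{cas}=\cos+\sin$, and let $\mathrm{Cas}=\sin-\cos$ be its antiderivative. For $\omega\in\{B+1,\dots,2B\}^{p+1}$ put
$$\hat b_l(\omega)=\sum_cb_l(c)\,\mathrm{cas}\frac{2\pi\langle\omega,c\rangle}B,\qquad\mathbf x_{l\omega}=\mathbf x_l+\frac{(\omega_1,\dots,\omega_p)}{K\omega_0},$$
$$\Theta_\omega(a)=-\frac B{2\pi\omega_0}\mathrm{Cas}\frac{2\pi\omega_0a}{\vartheta B},\qquad Z(g)=\frac1D\sum_{l,\omega}\hat b_l(\omega)\,\Theta_\omega(g(\mathbf x_{l\omega})).$$
The matrix with entries $D^{-1/2}\mathrm{cas}(2\pi\langle\omega,c\rangle/B)$ is orthogonal, since $\mathrm{cas}\,a\,\mathrm{cas}\,a'=\cos(a-a')+\sin(a+a')$.

Let $\rho=K^2\bar\epsilon$. A sample is of one of two types, each with probability $1/2$.

1. Choose $i\in[m-1]$ uniformly. The input is $\mathbf x'_i$, and $h_\xi(a)=\frac12\mathrm{cl}(a/(K^2L))\,\mathbf e_i$.
2. Choose $(l,\omega)$ uniformly, and then a sign $\varsigma$ whose mean is $\rho\hat b_l(\omega)$ clipped to $[-\frac12,\frac12]$. The input is $\mathbf x_{l\omega}$, and $h_\xi(a)=\varsigma\,(4kw/K)\,\Theta_\omega(a/w)\,\mathbf e_m$.

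There are $m-1+2kD\le1/\delta$ possible samples. Finally, set
$$\ell(\mathbf v)=K^{-17}W\big(4(m-1)K^2\mathbf A\mathbf v_{<m}\big)+v_m/2,\qquad\lambda=K^{-10}L^{-2}.$$

### C. Proof of Theorem 2

**Lemma 1.** *With probability $1-o(1)$ over the table,*
$$\max_{l,\omega}|\hat b_l(\omega)|\le K^2\sqrt D,\qquad\|\nabla Z(g)\|,\ \|\nabla^2Z(g)\|\le K^2\ \text{ whenever }\|g\|\le K^{2E}.\tag{6}$$
*When (6) holds, the instance satisfies the assumptions of case $\tau$.*

**Lemma 2.** *If (6) holds and $\|\nabla R(f)\|\le\bar\epsilon$, then $\pi(\mathbf u(f))$ hits the last child of the root.*

**Lemma 3.** *Let $f$ be the output of a $(D/K,\ K^{J-\beta+E-6}/2,\ \delta^{-n})$-algorithm on the random instance. Then $\pi(\mathbf u(f))$ hits the last child of the root with probability $o(1)$.*

The lemmas are proved in Appendices B–D. The choice of $\beta$ gives $\delta^{-\sigma}\le D/K$, and (3) gives $T\le K^{J-\beta+E-6}/2$. By the three lemmas, the average success probability conditioned on (6) is $o(1)$. Some instance satisfying (6) therefore has success probability at most $1/10$. ∎

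## VI. Conclusion

In the model of Section II, $s=\delta^{-\sigma}$ bits with $0<\sigma<1$ improve the rate of [1] by a factor $s^{1/(p+1)}$ and no more, up to arbitrarily small powers of $\delta$. Under Assumption 4, optimality remains open for $p\le2$ and $(p+1)/4\le\sigma<1$. The lower bound also does not cover data-dependent reading orders, or a particular known outer function such as the one in Example 1.

## Appendix A. Proofs of Theorems 1 and 3

Take $\gamma_0=\min\{\gamma/4,\sigma/(2p+2)\}$ and $B=\delta^{-\sigma/(p+1)+2\gamma_0}\in[1,\delta^{-1/2}]$.

**Interpolation error.** Fix a sample and a level $j$. Let $\Psi(a)$ be $h_\xi^{(j)}(\bar f(\mathbf x_\xi)+a)$ or its derivative. Differentiating the smoothing kernel gives $\|\Psi^{(i)}\|=O(v_jw_j^{-i})$ for each $i\ge0$. For $j<j^*$, this uses that the difference of the two kernels has integral zero and that $h_\xi$ and $h_\xi'$ are Lipschitz.

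By (F1), every derivative of $\Delta$ is $O(Bw_j)$. The chain rule shows that the order-$i$ derivatives of $\mathbf x\mapsto\Psi(\Delta(\mathbf x))$ and of $\mathbf x\mapsto\Psi(\Delta(\mathbf x))\otimes\kappa(\mathbf x,\cdot)$ are $O(B^i)$. Interpolate these maps at $\mathbf x_\xi$ from the nodes $\mathbf d_i$, and then interpolate $\Psi$ at $\Delta(\mathbf d_i)$ from the nodes $a_l$. Each operation has error $O(M^{-1/\gamma_0})=O(\delta)$. Thus (2) is within $O(\delta)$ of the batch averages of $h^{(j)}_\xi(f(\mathbf x_\xi))$ and of its derivative in $f$.

**Sampling error.** These summands have norm $O(v_j)$ and are $O(1/w_j)$-Lipschitz in $\|\Delta\|_\infty$. By (F1), the ball $\|\Delta\|\le Bw_j$ has a $\delta w_j$-net of log-cardinality at most $M^{1/2}$. Conditionally on the past, (F3) bounds the deviation at each net point by $\epsilon M^{-1/8}$, except with probability $\exp(-\Omega(M^{3/4}))$.

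Take a union bound over the nets and the polynomially many tables. With probability at least $1-\delta$, the total error over the $O(\log(1/\delta))$ levels is $o(\epsilon)$ at every iterate.

**Smoothing error.** Let $f_u=f+w_0u\,\kappa(\mathbf 0,\cdot)$ with $u\sim\varphi$. The tables estimate $\bar{\mathbf H}=\mathbb E_u\mathbf H(f_u)$ and $\bar{\mathbf G}=\mathbb E_u\mathbf H'(f_u)$. We have $\|f_u-f\|\le w_0$ and $\|\bar{\mathbf H}-\mathbf H(f_u)\|\le2w_0$. Hence $\bar{\mathbf G}^\top\nabla\ell(\bar{\mathbf H})+\lambda f$ is within $3w_0$ of $\mathbb E_u\nabla R(f_u)$, and so within $4w_0$ of $\nabla R(f)$. Assumption 3 applies because the whole path has length $O(1/\epsilon)$.

**Descent.** An update multiplies the dictionary weights by a number in $[0,1]$ and adds $O(\log(1/\delta))$ to each. All stored numbers are therefore polynomially bounded. Rounding them to $O(\log(1/\delta))$ bits keeps $\|\hat g-\nabla R(f)\|\le\epsilon/8$, and perturbs each step by at most $\epsilon/16$. A step then changes $R$ by at most
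$$-\frac{3\epsilon}{16}\cdot\frac{3\epsilon}4+\frac\epsilon8\cdot\frac{5\epsilon}{16}+\frac12\Big(\frac{5\epsilon}{16}\Big)^2<-\frac\delta{20}.$$
Assumptions 1 and 2 give $R(0)-\inf R\le2$. So the algorithm stops in time, at a point with $\|\nabla R(f)\|\le7\epsilon/8$.

**Resources.** There are $O((BM)^p)$ atoms, and the memory is $O((BM)^{p+1}\log^2(1/\delta))$ bits. Both are within the stated bounds. Level $j$ is built $O(1+1/(\epsilon Bw_j))$ times, so the number of samples is
$$O\Big(\sum_j\Big(1+\frac1{\epsilon Bw_j}\Big)\frac{Mv_j^2}\delta\Big)=O\Big(\frac MB\,\delta^{-\tau}\Big).$$
This proves Theorem 1. ∎

For Theorem 3, take $j^*=0$, $B=1$ and $\gamma_0$ small. Store one batch of $\lceil M/\delta\rceil$ samples and build every table from it. The sampling argument applies unchanged with a net of the whole ball $\|f\|\le1/\delta$, so reusing the batch is valid.

For the lower bound, take a single input $\mathbf x$, $\lambda=1/2$, $\ell(\mathbf v)=v_1$ and $h_\xi=\frac12\xi\,\mathrm{cl}\cdot\mathbf e_1$, where $\xi$ is a sign with mean $\pm4\epsilon$. Stationarity implies $|f(\mathbf x)/2\pm2\epsilon\,\mathrm{cl}'(f(\mathbf x))|\le\epsilon$. Hence $|f(\mathbf x)|<1$, and the sign of $f(\mathbf x)$ identifies the law. The two laws have Kullback–Leibler divergence $O(\delta)$, so Pinsker's inequality forces $\Omega(1/\delta)$ samples. ∎

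## Appendix B. Proof of Lemma 1

For fixed $g$, the gradient and the Hessian of $Z$ each have the form $\sum_{l,c}b_l(c)V_{lc}$ with deterministic $V_{lc}$. Orthogonality of the cas matrix gives $\sum\|V_{lc}\|^2=O(1)$, in the Hilbert–Schmidt norm for the Hessian. By (F3), each exceeds $K^2/2$ with probability $e^{-\Omega(K^2)}$.

Both are $O(KD)$-Lipschitz in $\|g\|_\infty$. By (F1), the ball of radius $K^{2E}$ has a $K^{-E}$-net of log-cardinality $O(K)$. A union bound gives the second part of (6). The first part follows directly from (F3).

Under (6), $\rho^2|\hat b_l(\omega)|^2\le K^{8-E}D\le1/K$. So no clipping occurs, and
$$H_m(f)/2=K^{-26}\eta^JZ(f/w).\tag{7}$$

Samples of the first type satisfy Assumptions 1 and 4. For the second type, $h_\xi$, $h_\xi'$ and $h_\xi''$ are $O(w/K)$, $O(1/K)$ and $O(1/(Kw))$. Since $w=1$ when $\tau=3/2$, the required assumptions on $h_\xi$ hold.

Next we bound $F$ on $4\mathcal B$, which contains the range of $\pi$. There, every $F_v$ is $O(1)$, the hints are $O(K^{-3})$, and (5) is $o(1)$. At each value of $t$, at most one child enters (4).

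Regard (4) as a function of the clock, the registers and that child's value. Its first and second partial derivatives are $O(1)$, and those involving the child's value are $O(\eta)$. A leaf function has gradient $O(K^6)$ and Hessian $O(K^{12})$. Induction up the tree gives
$$|\partial_eF|=O\big(K^6\eta^{j(e)}\big),\qquad|\partial_e\partial_{e'}F|=O\big(K^{12}\eta^{\max\{j(e),j(e')\}}\big).\tag{8}$$

The second term of $W$ has gradient $-K^7$ times the projection of $\mathbf U$ onto $\tilde{\mathcal B}$. Hence $\|\nabla W\|=O(K^8)$, and $\nabla W$ is $O(K^{12})$-Lipschitz. The first term of $\ell$ thus has a gradient of norm $O(K^{-7})$ that is $O(1/K)$-Lipschitz, which gives Assumption 2.

That term, the term (7) and the regularizer each contribute $o(1)$ to the Lipschitz constant of $\nabla R$ on $\{\|f\|\le1/\delta\}$. For (7) we use (6) and $1/(\delta w)\le K^{2E}$. This gives Assumption 3. ∎

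## Appendix C. Proof of Lemma 2

We first record a property of every internal node $v$, valid on $4\mathcal B$:
$$\text{if }\mathbf u\text{ does not hit }vK,\text{ then }F_v>1/2\text{ near }\mathbf u.\tag{9}$$
Indeed, $q=0$ when $t\ge8K+3$, and $\bar t<0.1$ otherwise. It therefore suffices to prove $F(\pi(\mathbf u(f)))\le1/4$.

**Step 1: localization.** If $\|f\|>1/\delta$, then $\lambda\|f\|>2$, while $\|\nabla(\ell\circ\mathbf H)\|\le1$. If $K^2L\le\|f\|\le1/\delta$, then $\lambda\|f\|\ge K^{-8}/L$, while Appendix B gives $\|\nabla(\ell\circ\mathbf H)\|=O(K^{-9}/L)$. Both contradict $\|\nabla R(f)\|\le\bar\epsilon$, so $\|f\|<K^2L$.

Let $f^\perp$ be the part of $f$ orthogonal to all $\phi_e$, and put $g=f/w$. On this ball,
$$K^{17}R=F(\pi(\mathbf u))+\frac{K^7}2\Big(\operatorname{dist}(\mathbf U,\tilde{\mathcal B})^2+\frac{\|f^\perp\|^2}{L^2}\Big)+K^{-9}\eta^JZ(g).\tag{10}$$
The gradient of (10) with respect to $f/L$ has norm at most $K^{-10}\eta^{J/2}$. Its orthogonal component and (6) give $\|f^\perp\|/w\le2K^{-14}$. Its other components and (8) show that $\mathbf u$ is within $O(1/K)$ of $\mathcal B$. So $\pi$ is the identity near $\mathbf u$.

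For a clock or register coordinate $e$, the zero jets give $\phi_e(\mathbf x_{l\omega})=O(K^{-4E})$, and hence $|\langle\nabla Z,\phi_e\rangle|\le1/K$. The gradient of the distance term points out of the box. Therefore, for these coordinates,
$$(u_e-b)\,\partial_eF\le K^{-9}\eta^{j(e)}|u_e-b|\qquad\text{for all }|b|\le100K.\tag{11}$$

**Step 2: descent in the tree.** Call a node $v$ of depth $j$ *active* if $F_v(\mathbf u)>1/4$, it is the only node of its depth entering $F$ at the current clock values, and $\partial F/\partial F_v=\eta^j(1+o(1/K))$. Suppose that $F(\mathbf u)>1/4$, so that the root is active. We show that an active internal node $v$ has an active child.

By (11), the clock and registers of $v$ satisfy
$$(u_e-b)\,\partial_eF_v\le2K^{-9}|u_e-b|\qquad\text{for all }|b|\le100K.\tag{12}$$
Also
$$\partial_tF_v=\frac{1-2q^3}{100K}+6\bar tq^2\,\partial_tP+O(\eta),\qquad\partial_tP=O(1).\tag{13}$$
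If $q\le1/K$, then $P>0$, so $t>8$, and (13) equals $(1+o(1))/(100K)$. This contradicts (12) with $b=0$. Hence $q>1/K$.

For $i\ge2$ we have $\psi_{i-1}=1$ on the support of $\chi_i$. If $t$ lies in that support, then $q>0$ forces $\|\boldsymbol\Delta_{i-1}\|<1/4$, so $g_i=1$ near $\mathbf u$.

Suppose some $i$ has $\mu_i(t)>0$ and $F_{vi}>1/4$. Then $\chi_i=g_i=1$ and $\partial F_v/\partial F_{vi}=\eta+O(K^{-3})$, so $vi$ is active.

Suppose there is no such $i$. Take any $i$ with $t\in\operatorname{supp}\psi_i$. Then $\mu_iS(2-4F_{vi})+\nu_i\ge1$, and no other index of the same parity contributes to $P$. Moreover $6\bar tq^2\ge K^{-3}/2$. The derivative of $F_v$ along $\boldsymbol\Delta_i$ in the corresponding register is therefore at least $K^{-8}\|\boldsymbol\Delta_i\|^2$. By (12), $\|\boldsymbol\Delta_i\|=O(1/K)$, so $\varrho(\boldsymbol\Delta_i)=0$.

Consequently $P$ and $\partial_tP$ are $O(K^{-3})$, and (13) equals $-(1+o(1))/(100K)$. Now (12) with $b=100K$ forces $\bar t\ge1$. This gives $F_v\le o(1)$, contradicting that $v$ is active.

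**Step 3: the leaf.** We obtain an active leaf $v$. Let $c$ be the address of its station. Differentiating (10) in $\mathbf y$ and dividing by $K^{-9}\eta^J$ gives
$$\theta K^6\frac{\mathbf y-\mathbf y^c}{\sqrt{1+\|\mathbf y-\mathbf y^c\|^2}}+\theta'\nabla F_v(\mathbf y)+\mathbf n+\mathbf f=O(1/K).\tag{14}$$
Here $\theta=1+o(1/K)$ and $\theta'>0$. The vector $\mathbf n$ comes from the distance term, and $\mathbf f=(\langle\nabla Z(g),\phi_{l,i}\rangle)_{l,i}$ has norm at most $K^2$.

Let $\mathbf y^*$ be $\mathbf y^c$ with $K^{-6}b_l(c)$ added to each coordinate $(l,0)$. Both $\nabla F_v$ and $\mathbf n$ have nonnegative inner product with $\mathbf y-\mathbf y^*$. If $\|\mathbf y-\mathbf y^c\|>K^{-3}$, the first term of (14) has norm at least $K^3/2$ and makes an angle $o(1)$ with $\mathbf y-\mathbf y^*$. This contradicts $\|\mathbf f\|\le K^2$. Thus $\|\mathbf y-\mathbf y^c\|\le K^{-3}$ and $\mathbf n=0$.

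Obtain $g^\circ$ from $g$ by deleting $f^\perp/w$ and replacing $\mathbf y$ with $\mathbf y^c$. By (6), this changes $\nabla Z$ by $O(1/K)$. Since $\|g^\circ\|\le K^E$, the prescribed jets give
$$g^\circ(\mathbf x_{l\omega})=\vartheta\frac{\langle\omega,c\rangle}{\omega_0}+O(K^{-3E}),\qquad\phi_{l,0}(\mathbf x_{l'\omega})=\vartheta\,\mathbf 1_{l=l'}+O(K^{-4E}).$$
As $|\hat b_l(\omega)|\le K^E$, it follows that
$$\mathbf f_{l,0}=-\frac1D\sum_\omega\hat b_l(\omega)\,\mathrm{cas}\frac{2\pi\langle\omega,c\rangle}B+o(1)=-b_l(c)+o(1).$$

Write $\mathbf r=\mathbf r_c(\mathbf y)$. The coordinates $(l,0)$ of (14) now read
$$(1+o(1/K))\,\mathbf r+\theta''(\mathbf r-\mathbf b(c))-\mathbf b(c)=o(1),\qquad\theta''\ge0 .$$
Since $\|\mathbf b(c)\|=O(K)$, we get $\mathbf r-\mathbf b(c)=o(1)$. Hence $F_v=0$, contradicting that $v$ is active. ∎

## Appendix D. Proof of Lemma 3

Fix the algorithm's random string and schedule. Identify each call with its point $\pi(\mathbf u)$. The answer is determined by known data and by $F$ near that point. Count the output as a final call, and let $Q=\lfloor\delta^{-n}\rfloor+1$. Every simulated run below is cut off after $Q$ calls.

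A point *solves* an internal node $v$ if it hits $vK$. It *solves* a leaf with address $c$ if $\|\mathbf r_c(\mathbf y)-\mathbf b(c)\|<1/2$. It *reaches* $v$ if it hits $v'(i-1)$ for every prefix $v'i$ of $v$ with $i\ge2$, including $v$ itself. The following hold near any call.

**(a)** If the point does not solve $v$, then $S(2-4F_v)=0$. This follows from (9) and the definition of $\varrho$.

**(b)** If it does not reach $v$, then $F$ does not depend on $F_v$. Indeed, at a prefix $v'i$ where reaching fails, $g_i=0$, and $q=0$ wherever $\mu_i>0$.

**(c)** If it hits neither $vi$ nor $v(i+1)$, then in $F_v$ we have $q=0$ wherever $\nu_i>0$. This is because $\psi_i=1$ or $\psi_{i+1}=1$ there. For $i=K$, omit the references to $i+1$.

**Step 1: passwords are not guessed.** Say that $vi$ is *guessed* if some call hits it although no earlier call has hit $v(i+1)$, and no earlier call has both reached and solved $vi$.

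Modify $F_v$ by replacing $\varrho(\boldsymbol\Delta_i)$ with $1$, replacing $g_{i+1}$ with $0$, and deleting hint $i$. The modified run is independent of $\mathbf a_{vi}$. If $vi$ is guessed, then by (a)–(c) the two runs agree up to and including the choice of the first call that hits $vi$. So $vi$ is guessed with probability at most $QK^{-k}$. Some node is guessed with probability at most $2K^{J-k}Q=o(1)$.

**Step 2: leaves are visited in order.** Suppose that no node is guessed. Then $v(i+1)$ is never hit before $vi$ has been hit. Otherwise take the largest offending $i$. The first hit of $v(i+1)$ is preceded by a call that reaches $v(i+1)$, and that call hits $vi$, a contradiction.

Hence every hit of a node is strictly preceded by a call that reaches and solves it. Iterating through last children, the hit is also preceded by a call that reaches and solves the last leaf of its subtree.

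For a leaf $v$, let $\mathrm{in}(v)$ be the first call that reaches it, and $\mathrm{out}(v)$ the first call that reaches and solves it. Consecutive leaves have the form $v'iK\cdots K$ and $v'(i+1)1\cdots1$, and reaching the second requires hitting $v'i$. So if the output hits the last child of the root, the leaves $v_1,v_2,\dots$ in lexicographic order satisfy
$$\mathrm{in}(v_1)\le\mathrm{out}(v_1)<\mathrm{in}(v_2)\le\mathrm{out}(v_2)<\cdots,\quad\text{with all terms finite.}\tag{15}$$

Let $N=K^{J-\beta}$ be the number of stations. Divide time into *segments* of $T_0=K^{E-6}$ steps. Call a station *fast* if, for its first leaf, $\mathrm{in}$ and $\mathrm{out}$ are finite and lie in the same segment. There are fewer than $N/2$ boundaries between segments, so (15) implies that more than $N/2$ stations are fast. By Markov's inequality, it remains to show that each station is fast with probability $o(1)$, uniformly.

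**Step 3: one segment reveals few entries.** Let $r=D/K\ge K$. Consider a procedure that sees $T_0$ independent samples and makes at most $D^2Q$ adaptive tests of the form "is $\mathbf b(c)=\mathbf b'$?". An address is *confirmed* if a test on it is positive. We claim that
$$\Pr(\text{at least }r\text{ addresses are confirmed})\le4^{-r}.\tag{16}$$

Fix a set $I$ of $r$ addresses. Let $\Pr_0$ be the experiment in which the samples are generated with the entries in $I$ set to zero, while the tests still use the true table.

Under $\Pr_0$, condition on the samples and on the entries outside $I$. If all of $I$ is confirmed, the entries in $I$ can be recovered from the set of positions of their first positive tests, by replaying the procedure. So at most $(D^2Q)^r$ of the equally likely values of these entries lead to success, and
$$\Pr\nolimits_0(I\text{ is confirmed})\le(D^2QK^{-k})^r.$$

For a fixed table, compare the laws of one sample in the two experiments. Clipping is 1-Lipschitz and keeps the sign means in $[-\frac12,\frac12]$. By orthogonality, the $\chi^2$-divergence is at most
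$$\frac12\cdot\frac43\cdot\frac{\rho^2}k\sum_l\sum_{c\in I}b_l(c)^2\le\rho^2K^2r\le\frac r{T_0}.$$
The likelihood ratio of the whole experiment therefore has second moment at most $e^r$ under $\Pr_0$. The Cauchy–Schwarz inequality and a union bound over $I$ bound the left side of (16) by $(eD^4QK^{-k})^{r/2}$. This is at most $4^{-r}$, because $k=(n+4)E$, $D\le K^{E-9}$ and $Q=K^{nE+o(1)}$.

**Step 4: memory does not anticipate the address.** Fix a station $v$, all passwords, and all addresses except $c(v)$. For a segment number $j$ and a memory state $\mathsf m$, define the following procedure. For each of the $D$ values of $c(v)$, it runs segment $j$ from state $\mathsf m$. All these runs read the same samples, because the schedule is fixed.

To answer a call, the procedure takes each address $c'$, rounds $\mathbf r_{c'}(\mathbf y)$ to a nearest integer vector, and tests it against $\mathbf b(c')$. A positive test reveals that entry. A negative test shows that the leaf functions with address $c'$ equal $1$ near the call. These tests determine the answer, and there are at most $D^2Q$ of them in total.

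There are at most $N$ segments and $2^r$ memory states. By (16), with probability at least $1-N2^{-r}$, none of these procedures confirms $r$ addresses. This event does not involve $c(v)$. Fix a table and samples for which it holds.

Reaching the first leaf of $v$ is the same as reaching $v$. By (b), the $D$ complete runs with different values of $c(v)$ agree until $v$ is first reached. If they reach it at all, they do so in the same segment $j$, which they enter in the same state $\mathsf m$.

If $v$ is fast in the run with $c(v)=c$, then the procedure for $(j,\mathsf m)$ confirms $c$. This happens for fewer than $r$ values of $c$. Since $c(v)$ is uniform and independent of everything else,
$$\Pr(v\text{ is fast})\le\frac rD+N2^{-r}=o(1).\qquad∎$$
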